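# Optimality of Largest Deficit First Prioritization in Monotone Systems: An Exact Criterion under Strict Monotonicity or Nondegenerate Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Real-time applications that share resources can be prioritized by sorting their weighted Quality of Service (QoS) deficits, a policy known as weighted Largest Deficit First ($w$-LDF). Du and de Veciana proved that, when expected payoffs are monotone in priority, a condition called subset payoff equivalence makes $w$-LDF feasibility optimal. We prove the converse for two classes of monotone systems. In the first, monotonicity is strict and the finitely supported payoff distributions are otherwise arbitrary. In the second, payoffs satisfy a nondegeneracy condition that is weaker than having nonsingular covariance. The converse holds for each fixed system, weight vector and tie-breaking rule. A four-user example shows that monotonicity alone does not suffice. We also show that the known inner bound is exact on the Pareto frontier of monotone systems with sufficiently spread payoffs. Finally, under mild support conditions, we find all workload distributions for which LDF is optimal on a slotted single resource with more users than slots.

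## 1. Introduction

When soft real-time applications share an infrastructure, the scheduler must repeatedly decide whom to favor. LDF does so by recording how far each user lags behind its QoS target and sorting the users accordingly. It needs no model of the resources. A max weight policy, by contrast, needs the expected outcome of every priority order.

We ask when this simplicity costs no capacity. We work in the model of Du and de Veciana [4], where each priority order produces a random vector of payoffs. Their optimality theorem has two hypotheses. *Monotonicity* says that a user does not gain when others are moved ahead of it. *Subset payoff equivalence* says that each set of users, when placed first, has a weighted total expected payoff that does not depend on its internal order.

If the second hypothesis fails, some mixtures of priority orders waste capacity. It does not follow that LDF uses them, because the orders it visits depend on the random fluctuations of the deficits. A converse must therefore control these fluctuations.

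***Related Work.*** Hou and Kumar [8] establish the optimality of LDF for one resource with geometric workloads. The closest work is [4], which gives the sufficient condition above, an inner bound $R_{\rm IB}$ on the feasibility region, and a lower bound on the efficiency ratio. Its companion [5] treats multi-core systems.

For Longest Queue First scheduling, Dimakis and Walrand [3] show that local pooling is sufficient for optimality. They also show that it is *not* necessary with random arrivals, because noise separates tied queues. Joo, Lin and Shroff [9] identify the efficiency ratio with a local pooling factor, using a specially constructed traffic pattern for the upper bound. Li, Boyaci and Xia [11] obtain larger inner bounds, and Kang et al. [10] extend the pooling factor to real-time traffic. These results do not give a converse in the model of [4], where requirements accrue at a constant rate and the payoff distributions are fixed.

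Several of our tools have known origins. Subset payoff equivalence is a conservation law of the kind studied in [1, 13]. Lemma A.1 adapts the greedy argument for polymatroids [6], and Lemma A.3 uses the familiar link between orderings and edge directions of generalized permutohedra [12]. We set the drift of test functions to zero as in [7]. The idea that noise separates queues comes from [3], although here it is used to prove instability.

***Our Contributions.*** First, we turn the optimality theorem of [4] into an equivalence for monotone systems that are strictly monotone or have nondegenerate payoffs. For these systems, optimality depends only on expected payoffs. When it fails, expected deficits grow linearly on an open set of feasible requirements.

Second, we show that in a monotone system $R_{\rm IB}$ identifies exactly which Pareto-maximal requirements LDF can approach, among those interior to the convex hull of every payoff distribution's support.

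Finally, we give two examples. One is a converse to the single-resource theorem of [8] when there are more users than slots. The other shows that the equivalence can fail if both strictness and nondegeneracy are dropped.

***Paper Organization.*** Section 2 describes the model. Section 3 states the main results, Section 4 gives the examples, and Section 5 concludes. The longer proofs are in the Appendix.

## 2. System Model

### 2.1 Payoffs, Deficits and Feasibility

Let $N=\{1,\dots,n\}$ be the users and $D$ the set of their orderings, called *decisions*. A decision $d$ produces a payoff vector $V(d)$ with finite support in $\mathbb R^n_+$ and mean $p(d)$. Given the decision, the payoff is independent of the past. Every user has positive mean payoff under some decision.

Given requirements $q\in\mathbb R^n_+$, the deficits follow
$$X(t+1)=[X(t)+q-V(t)]^+,$$
where $V(t)$ is the payoff of the decision $d(t)$ taken in state $X(t)$. For weights $w\succ0$, the **$w$-LDF** policy lists users in nonincreasing order of $w_iX_i(t)$. Ties are broken by any stationary rule, possibly random or state dependent. Vector inequalities are componentwise, $\circ$ is the entrywise product, and $|\cdot|$ is the Euclidean norm.

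The feasibility region $F_{w\text{-LDF}}$ consists of the $q$ for which $X$ is positive recurrent. As in [4], assertions of positive recurrence concern rational data and assume an irreducible chain. Our instability results need neither convention.

Let $P=\{p(d):d\in D\}$, and let $C$ be the set of nonnegative vectors dominated by a point of ${\rm Conv}(P)$. No policy fulfills a requirement outside $C$. A policy is **feasibility optimal** if it fulfills those in ${\rm int}(C)$.

We say that $w$-LDF **loses capacity** if there are a nonempty open set $O\subseteq{\rm int}(C)$ and $\epsilon>0$ such that
$$\liminf_{t\to\infty}{\rm E}|X(t)|/t\ge\epsilon$$
for every $q\in O$, initial state and tie-breaking rule. This excludes optimality: a positive recurrent chain is tight, so with bounded increments it satisfies ${\rm E}|X(t)|/t\to0$.

### 2.2 Conditions on Payoffs

**Definition 2.1.** The system is **monotone** if $p_i(d)=f_i(A)$, where $A$ is the set of users preceding $i$ in $d$ and each $f_i$ is nonincreasing under inclusion. It is **strictly monotone** if each $f_i$ is strictly decreasing.

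The first notion restates monotonicity in payoffs from [4]. For $S\subseteq N$, write $x^S\in\mathbb R^S$ for the restriction of $x$. Let $D(S)$ be the decisions having $S$ as a prefix, and put $P^S=\{p^S(d):d\in D(S)\}$.

**Definition 2.2.** A nonempty set $S$ is **balanced** if $\langle\alpha,\cdot\rangle$ is constant on $P^S$ for some nonzero $\alpha\in\mathbb R^S_+$. **Subset payoff equivalence** means that every nonempty set is balanced.

Adjacent swaps generate all orderings. Hence, in a monotone system, $\alpha$ balances $S$ exactly when
$$\alpha_i\big(f_i(A)-f_i(A\cup\{j\})\big)=\alpha_j\big(f_j(A)-f_j(A\cup\{i\})\big)\tag{1}$$
for all distinct $i,j\in S$ and all $A\subseteq S\setminus\{i,j\}$.

**Definition 2.3.** A random vector $Z$ is **nondegenerate** if $\langle c,Z\rangle$ has positive variance whenever $c$ has both a positive and a negative entry.

A nonsingular covariance matrix suffices. Nondegeneracy passes to subvectors, and it allows one coordinate to be deterministic.

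## 3. Performance Analysis

We use two results of [4].

**(K1)** For every $w\succ0$, ${\rm int}(R_{\rm IB})\subseteq F_{w\text{-LDF}}$, where
$$R_{\rm IB}=\Big\{q\in\mathbb R^n_+:\ \exists\,\alpha\succ0\ \ \forall S\subseteq N\ \ \forall d\in D(S),\ \ \sum_{i\in S}\alpha_i(p_i(d)-q_i)\ge0\Big\}.$$

**(K2)** In a monotone system with subset payoff equivalence, every $w$-LDF policy is feasibility optimal.

### 3.1 Necessary and Sufficient Condition for $w$-LDF's Optimality

**Theorem 3.1.** *Consider a monotone system in which at least one of the following holds:*

*(a) monotonicity is strict;*

*(b) $V(d)$ is nondegenerate for every $d\in D$.*

*For any $w\succ0$ and any tie-breaking rule, $w$-LDF is feasibility optimal if and only if subset payoff equivalence holds. If it does not hold, $w$-LDF loses capacity.*

Sufficiency is (K2), and the new content is necessity. Case (a), which includes deterministic payoffs, is proved in Appendix A.4. Case (b) follows from a local statement, proved in Appendix A.3.

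**Theorem 3.2.** *Let $S$ be an unbalanced set in a monotone system. Suppose $V^S(d)$ is nondegenerate for every $d\in D$ such that $p^S(d)$ is a Pareto-maximal point of ${\rm Conv}(P^S)$. Then $w$-LDF loses capacity for every $w\succ0$.*

The idea is to place the requirements close to a suitable vertex of the Pareto frontier. The deficits then have almost no drift. Their fluctuations carry them, with positive frequency, to states where LDF chooses a wasteful order. Requirements close enough to the frontier cannot absorb this waste.

Under strict monotonicity, a nonzero $\alpha\succeq0$ satisfying (1) for $S=N$ is strictly positive, so its restrictions balance all subsets. This gives a simple test.

**Corollary 3.3.** *In a strictly monotone system, $w$-LDF is feasibility optimal if and only if all the vectors $p(d)$ lie on one hyperplane with a strictly positive normal.*

For example, the three-user system with Gamma workloads simulated in [4] is strictly monotone, and [4] notes that it violates subset payoff equivalence. No weight vector makes LDF optimal there.

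### 3.2 Exactness of $R_{\rm IB}$ on the Pareto Frontier

When LDF is not optimal, one may still ask which maximal requirements it can approach.

**Theorem 3.4.** *In a monotone system, let $q^*$ be a Pareto-maximal point of $C$. Suppose that for every $d$, $q^*$ is interior to the convex hull of the support of $V(d)$. Then, for any $w\succ0$ and any tie-breaking rule,*
$$q^*\in{\rm cl}(F_{w\text{-LDF}})\iff q^*\in{\rm cl}(R_{\rm IB}).$$

See Appendix A.5. If the users' payoffs are independent Bernoulli variables with means in $(0,1)$, the hypothesis holds on the entire Pareto frontier.

## 4. Examples for $w$-LDF's Optimality

### 4.1 A Single Resource with General Workloads

Suppose each period has $\tau$ slots. User $i$ brings one task requiring $W_i\in\{1,2,\dots\}$ slots, independently across users and periods. Tasks run one after another in priority order, and a task earns payoff 1 if it finishes within the period. Thus
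$$f_i(A)=\Pr\Big(W_i+\sum_{j\in A}W_j\le\tau\Big).$$
Let $u_i(k)$ be the probability that some partial sum of independent copies of $W_i$ equals $k$.

**Corollary 4.1.** *Suppose $n>\tau$, and that $\Pr(W_i=1)>0$ and $\Pr(W_i>\tau)>0$ for all $i$. Then $w$-LDF is feasibility optimal if and only if the vectors $(u_i(1),\dots,u_i(\tau))$, $i\in N$, are proportional.*

See Appendix A.6. Such a vector is constant exactly when $W_i$ agrees with a geometric distribution on $\{1,\dots,\tau\}$. So under these hypotheses, if one user is geometric, LDF is optimal only when all users are geometric up to the deadline. This is a converse to [8].

### 4.2 Optimality without Subset Payoff Equivalence

Take four users, and let $i,j,k$ denote users $1,2,3$ in their priority order. Payoffs are as follows.

- The triple $(V_i,V_j,V_k)$ is $(9,0,9)$ or $(3,12,3)$ with equal probability.
- User $i$ receives one additional unit unless user 4 is first.
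- User 4 receives 0 if it is last and 1 otherwise.

**Proposition 4.2.** *This system is monotone and violates subset payoff equivalence, yet LDF with $w=\mathbf 1$ is feasibility optimal.*

See Appendix A.7. By Theorem 3.1, any nondegenerate payoffs with the same means make LDF lose capacity. Hence no criterion based on $P$ alone decides optimality for all monotone systems.

## 5. Conclusion

For monotone systems that are strictly monotone or have nondegenerate payoffs, subset payoff equivalence is exactly what LDF needs to be optimal. When it fails, no fixed weight vector or tie-breaking rule restores optimality. We have not determined how much capacity is lost, and the converse for non-monotone systems is not addressed here.

## Appendix

### A.1 Geometry of Efficient Orders

Fix a monotone system and a nonempty $S\subseteq N$, and put $K={\rm Conv}(P^S)$. For an ordering $\pi$ of $S$, let $p(\pi)\in P^S$ be the mean payoff of $S$ when placed first in that order. If $d|_S$ is the ordering induced by $d$, then $p^S(d)\preceq p(d|_S)$.

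Fix $\gamma\succ0$ in $\mathbb R^S$ and write
$$\langle y,x\rangle_\gamma=\sum_{i\in S}\gamma_iy_ix_i,\qquad x[A]=\sum_{i\in A}\gamma_ix_i,\qquad h(A)=\max_{x\in K}x[A].$$
Let $G=\{x\in K:x[S]=h(S)\}$. A *maximizer of $y$* is a point maximizing $\langle y,\cdot\rangle_\gamma$ over $G$.

An ordering $\pi$ is *efficient* if $p(\pi)\in G$. A decision $d$ is *efficient* if $p^S(d)[S]=h(S)$. In that case $d|_S$ is efficient and $p^S(d)=p(d|_S)$. We say that $\pi$ *sorts* $y$ if $y$ is nonincreasing along $\pi$.

**Lemma A.1.** *Let $\pi$ be efficient, with prefixes $A_1\subset\dots\subset A_{|S|}$. Then $p(\pi)[A_k]=h(A_k)$ for all $k$, and for $x\in G$,*
$$\langle y,p(\pi)-x\rangle_\gamma=\sum_{k<|S|}(y_{\pi_k}-y_{\pi_{k+1}})\big(h(A_k)-x[A_k]\big).\tag{2}$$
*If $\pi$ sorts $y$, then $p(\pi)$ is a maximizer of $y$. It is the only one if $y$ has distinct entries.*

*Proof.* By monotonicity, $h(A_k)$ is attained by an ordering that starts with $A_k$. Rearrange the first $k$ users of $\pi$ in that way. The other users keep their predecessor sets, so the weighted total increases by $h(A_k)-p(\pi)[A_k]$. Efficiency forces this to vanish.

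Summation by parts gives (2), whose terms are nonnegative when $\pi$ sorts $y$. If $y$ has distinct entries and the sum is zero, then $x[A_k]=p(\pi)[A_k]$ for all $k$, so $x=p(\pi)$. ∎

Call $G$ *maximal* if it is inclusion-maximal among the faces obtained from positive vectors $\gamma$. Such a face exists because $K$ has finitely many faces.

**Lemma A.2.** *If $G$ is maximal, $\beta\succeq0$, and $\langle\beta,\cdot\rangle$ is constant on $G$, then the points of $G$ maximize $\langle\beta,\cdot\rangle$ over $K$.*

*Proof.* Each $\gamma_s=(1-s)\beta+s\gamma$ defines a functional constant on $G$. Take the least $s\in[0,1]$ for which $G$ maximizes it over $K$. If $s>0$, then $\gamma_s\succ0$, and maximality shows that its maximizing face is exactly $G$. Every vertex outside $G$ is then strictly worse, so $s$ can be decreased. This contradiction gives $s=0$. ∎

Call $A\subseteq S$ *tight* if $x[A]=h(A)$ for all $x\in G$. For a chain $\mathcal A:\emptyset=A_0\subset\dots\subset A_k=S$, let $\pi_{\mathcal A}$ list the *blocks* $A_l\setminus A_{l-1}$ successively, ordering each block by $\pi$.

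If the chain consists of tight sets and $\pi$ strictly sorts $y$, put $y_{\mathcal A}=y+c\sum_l\mathbf 1_{A_l}$ with $c>\max_i y_i-\min_i y_i$. Then $\pi_{\mathcal A}$ strictly sorts $y_{\mathcal A}$, and $y_{\mathcal A}$ has the same maximizers as $y$.

**Lemma A.3.** *If $S$ is unbalanced and $G$ is maximal, there is an ordering $\pi$ such that $\pi_{\mathcal A}$ is inefficient for every chain $\mathcal A$ of tight sets.*

*Proof.* Suppose first that some $y$ with distinct entries has more than one maximizer. Let $\pi$ sort $y$. Each $y_{\mathcal A}$ also has more than one maximizer, so $\pi_{\mathcal A}$ is inefficient by Lemma A.1.

Suppose now that no such $y$ exists. Consider an edge of $G$ with direction $z$. The vectors maximized on this edge contain a nonempty relatively open subset of the hyperplane $\{y:\langle y,z\rangle_\gamma=0\}$. Each has two equal entries, so this hyperplane is $\{y_i=y_j\}$ for some pair $i,j$. Thus $\gamma\circ z$ is a multiple of $\mathbf 1_{\{i\}}-\mathbf 1_{\{j\}}$.

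Form a graph on $S$ from the pairs so obtained. Edge directions span the direction space of $G$. Hence $x[A]$ is constant on $G$ exactly when $A$ is a union of connected components. By Lemma A.2, these unions are exactly the tight sets.

For each component $J$, the function $x[J]$ is not constant on $P^S$, since $S$ is unbalanced. Choose an ordering $\pi^J$ of $S$ with $p(\pi^J)[J]<h(J)$. By monotonicity, any ordering that ends with $J$, arranged as in $\pi^J$, also gives $J$ less than $h(J)$. Such an ordering is inefficient because $J$ is tight.

Let $\pi$ concatenate the orderings $\pi^J|_J$ over all components. Every $\pi_{\mathcal A}$ ends with one of them. ∎

### A.2 Time Averages near the Frontier

Fix $w$. Call $q^*\in G$ *sustainable* if there is a sequence of $w$-LDF processes $X_m$, with requirements $q_m$ and horizons $T_m\to\infty$, such that
$$q_m^S\to q^*,\qquad \big(|X_m(0)|+{\rm E}|X_m(T_m)|\big)/T_m\to0.$$
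Initial states and tie-breaking rules may vary with $m$.

**If some $q^*\in G$ is not sustainable, then $w$-LDF loses capacity.** Indeed, there must then be $\epsilon>0$ such that $|q^S-q^*|<\epsilon$ implies $\liminf{\rm E}|X(t)|/t\ge\epsilon$ for all initial states and tie-breaking rules. Otherwise the choices $\epsilon=1/m$ would produce a sustaining sequence. This open set of $q$ meets ${\rm int}(C)$, because $C$ is convex, has nonempty interior, and contains $q^*$ extended by zeros.

For the rest of this subsection, fix a sustaining sequence. For uniformly bounded variables $Z_m(t)$, define
$$\overline{\rm E}Z=\lim_m\frac1{T_m}\sum_{t<T_m}{\rm E}Z_m(t)$$
along a fixed free ultrafilter, so that the limit always exists. This average is linear, monotone and invariant under fixed time shifts. Write $\overline{\rm P}$ for the average of an indicator. We suppress $m$. None of the constants below depends on the sustaining sequence.

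Restrict $w$ to $S$ and put $Y=w\circ X^S$. Let $U(t)\succeq0$ be the bounded amount added to $X^S$ by truncation at zero. Then
$$Y(t+1)=Y(t)+\Delta(t)+e(t),$$
where $\Delta=w\circ(q^*-V^S)$ and $e=w\circ(q_m^S-q^*+U)$.

Telescoping gives $q^*=\overline{\rm E}p^S(d)-\overline{\rm E}U$. Therefore
$$\overline{\rm E}\big(h(S)-p^S(d)[S]\big)+\overline{\rm E}\,U[S]=0.$$
Both terms are nonnegative, so
$$\overline{\rm P}(d\text{ is inefficient})=0,\qquad\overline{\rm E}|e|=0,\qquad\overline{\rm E}p^S(d)=q^*.\tag{3}$$
Telescoping again and using $\overline{\rm E}|e|=0$, we obtain, for every Lipschitz function $\Psi$,
$$\overline{\rm E}\big[\Psi(Y+\Delta)-\Psi(Y)\big]=0.\tag{4}$$
We will use $\psi_L(x)=\sqrt{x^2+L^2}$. It is even and 1-Lipschitz, with $0<\psi_L''\le1/L$ and $\psi_L'(L)=1/\sqrt2$.

Call $A$ *slack* if $q^*[A]<h(A)$. The *gap* at a nonempty proper prefix $A$ of $d|_S$ is $\min_{i\in A}Y_i-\max_{j\in S\setminus A}Y_j$.

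**Lemma A.4.** *For fixed $q^*$, $\overline{\rm P}(\text{some slack prefix has gap at least }L)=O(1/L)$.*

*Proof.* Put $a_i=\gamma_i/w_i$ and $\Psi(Y)=\sum_{i<j}a_ia_j\psi_L(Y_i-Y_j)$. Then $\partial_i\Psi=a_ig_i$, where $g_i=\sum_ja_j\psi_L'(Y_i-Y_j)$. Taylor's formula and (4) give
$$\overline{\rm E}\langle g,p^S(d)-q^*\rangle_\gamma=O(1/L).$$
The vector $g$ is bounded and is sorted by $d|_S$. Moreover, $Y_i-Y_j\ge L$ implies $g_i-g_j\ge a_j/\sqrt2$. For efficient $d$, (2) shows that the integrand is nonnegative, and that on the stated event it exceeds a positive constant independent of $L$. Inefficient decisions contribute nothing, by (3). ∎

Suppose all slack gaps are below $L$, and let $\mathcal A$ be the chain of non-slack prefixes of $d|_S$. For any ordering $\pi'$ having the members of $\mathcal A$ as prefixes,
$$Y_i-Y_j\ge-nL\quad\text{whenever $i$ precedes $j$ in }\pi'.\tag{5}$$
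Indeed, either $i$ is in an earlier block, or only slack gaps separate $i$ and $j$.

For a linear form $\lambda$, call $d$ *$\lambda$-noisy* if $\lambda(w\circ V^S(d))$ has positive variance.

**Lemma A.5.** *For each $\lambda$ and $r>0$ there is $c$, independent of $q^*$, such that*
$$\overline{\rm P}\big(|\lambda(Y)|\le r,\ d\text{ is $\lambda$-noisy}\big)\le c\,\overline{\rm E}\big|\lambda\big(w\circ(q^*-p^S(d))\big)\big|.$$

*Proof.* The values $z=\lambda(\Delta)$ lie in a bounded interval independent of $q^*$. For such $z$ and some $c_0>0$,
$$\psi_1(x+z)-\psi_1(x)\ge\psi_1'(x)z+c_0z^2\mathbf 1\{|x|\le r\}.$$
Put $x=\lambda(Y)$, condition on $(Y,d)$, and apply (4). Under a noisy decision, the conditional mean of $z^2$ is at least the smallest of finitely many positive variances. ∎

A *prescription* selects in each period, as a function of the history, one possible payoff of the current decision. Let $\rho>0$ be the least probability of any possible payoff. A prescription is followed for $M$ periods with conditional probability at least $\rho^M$.

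Let $H$ and $H'$ be events determined by the current $(Y,d)$, and fix $M$ and $\kappa>0$. Suppose $H'$ must occur at one of the times $t,\dots,t+M$ whenever $H$ occurs at $t$, a given prescription is followed, and $\sum_{j<M}|e(t+j)|\le\kappa$. By (3), the last condition fails with frequency zero. A union bound therefore gives
$$\rho^M\,\overline{\rm P}(H)\le(M+1)\,\overline{\rm P}(H').\tag{6}$$

Write $\|z\|$ for the distance from $z$ to the line $\mathbb R\mathbf 1$. Note that $|z_i-z_j|\le2\|z\|$.

**Lemma A.6.** *Let $D'\subseteq D$ and $\kappa>0$. Suppose that for every $d\in D'$ and $\theta\perp\mathbf 1$, some possible payoff gives $\langle\theta,\Delta\rangle\le-3\kappa|\theta|$. Then there is $r$, depending only on $\kappa$, $w$ and the system, with the following property. For each $y$ with $|y|\le\kappa$, some prescription ensures*
$$\|Y(t+j)-Y(t)-jy\|\le r,$$
*provided $d(t+l)\in D'$ and $|e(t+l)|\le\kappa$ for all $0\le l<j$.*

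*Proof.* Let $x_j$ be the projection of $Y(t+j)-Y(t)-jy$ onto $\mathbf 1^\perp$. Prescribe the payoff associated with $\theta=x_j$. If $B$ is a uniform bound on $|\Delta|+2\kappa$, then
$$|x_{j+1}|\le|x_j|+B,\qquad |x_{j+1}|^2\le|x_j|^2-2\kappa|x_j|+B^2.$$
Since $x_0=0$, we may take $r=B+B^2/(2\kappa)$. ∎

### A.3 Proof of Theorem 3.2

Take a maximal face $G$ and the ordering $\pi$ of Lemma A.3. Choose $y$, strictly sorted by $\pi$, with a unique maximizer $v$. This only requires avoiding finitely many hyperplanes. Put $D_v=\{d:p^S(d)=v\}$. Since $v$ is Pareto-maximal, $V^S(d)$ is nondegenerate for $d\in D_v$.

Fix $z$ in the relative interior of $G$, and let $q^*=(1-\delta)v+\delta z$ with $0<\delta<1$. This point is also in the relative interior, so every non-slack set is tight. We show that $q^*$ is not sustainable for small $\delta$. Suppose that it is.

**Step 1: the deficits can be steered.** Let $d\in D_v$ and let $\theta\perp\mathbf 1$ be a unit vector. Then $\theta\circ w$ has entries of both signs. Hence $\langle\theta,w\circ(v-V^S(d))\rangle$ has mean zero and positive variance, and takes a negative value. By compactness, Lemma A.6 applies to $D_v$, with $\kappa$ and $r$ that do not depend on $\delta$ once it is small.

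**Step 2: good starting states are frequent.** For efficient $d$, the quantity $\langle y,v-p^S(d)\rangle_\gamma$ is zero on $D_v$ and positive otherwise. By (3), its average is $O(\delta)$. Thus
$$\overline{\rm P}(d\notin D_v)=O(\delta),\qquad\overline{\rm E}|q^*-p^S(d)|=O(\delta).$$
Lemma A.5 now gives $\overline{\rm P}(d\in D_v,\ |Y_i-Y_j|\le2r)=O(\delta)$ for $i\ne j$.

Let $H$ be the event that $d\in D_v$, all differences $|Y_i-Y_j|$ with $i\ne j$ exceed $2r$, and all slack gaps are below $L$. Taking first $\delta$ small and then $L$ large, Lemma A.4 gives $\overline{\rm P}(H)\ge1/2$.

**Step 3: an inefficient decision can be forced.** Suppose $H$ occurs at $t$. Let $\mathcal A$ be the chain of non-slack prefixes of $d(t)|_S$. Rescale $y_{\mathcal A}$ by a positive factor so that its norm is at most $\kappa$. Choose $M$ so that any two entries of $My_{\mathcal A}$ differ by more than $nL+2r$. One $M$ serves all of the finitely many chains.

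Follow the prescription of Lemma A.6 for $y_{\mathcal A}$, and assume the total error is at most $\kappa$. Suppose that $d(t),\dots,d(t+M)$ are all efficient. We claim inductively that they all lie in $D_v$.

If the claim holds before time $t+j$, then
$$Y(t+j)=Y'+jy_{\mathcal A},\qquad\|Y'-Y(t)\|\le r.$$
The ordering $d(t)|_S$ strictly sorts $Y'$, so $v$ is the unique maximizer of $Y'$ by Lemma A.1. It also maximizes $y_{\mathcal A}$, and is therefore the unique maximizer of $Y(t+j)$. Applying Lemma A.1 to $d(t+j)$ gives $d(t+j)\in D_v$, as claimed.

By (5) and the choice of $M$, the ordering $\pi_{\mathcal A}$ strictly sorts $Y(t+M)$. Thus $d(t+M)|_S=\pi_{\mathcal A}$, which is inefficient. So an inefficient decision must occur by time $t+M$. Inequality (6) gives inefficient decisions positive frequency, contradicting (3). ∎

### A.4 Proof of Theorem 3.1

By (K2) and Theorem 3.2, it remains to treat a strictly monotone system that violates subset payoff equivalence. Take $S=N$ and a maximal face $G$.

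**Step 1: $G$ has dimension $n-1$.** Otherwise some $\beta$ not parallel to $\gamma$ defines a functional constant on $G$. Put
$$\beta^+=\beta-\big(\min_i\beta_i/\gamma_i\big)\gamma,\qquad\beta^-=\big(\max_i\beta_i/\gamma_i\big)\gamma-\beta.$$
These vectors are nonnegative, and neither support contains the other. By Lemma A.2, an efficient decision maximizes both functionals. It must then have both supports as prefixes, since otherwise moving a support to the front would be a strict improvement. This is impossible.

**Step 2: some edge joins nonadjacent decisions.** Distinct decisions have distinct mean payoffs. Indeed, at the first position where they differ, the user chosen by one decision has a strictly larger predecessor set in the other. By Lemma A.1, efficient decisions are therefore in bijection with the vertices of $G$.

Each vertex has at least $n-1$ edges, and each decision has exactly $n-1$ adjacent swaps. If every edge came from an adjacent swap, all neighbors of an efficient decision would be efficient, and hence all decisions would be. Lemma A.1 would then imply subset payoff equivalence.

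Thus some edge has endpoints $v^\pm=p(d^\pm)$, where $d^+$ and $d^-$ disagree on at least two pairs of users.

**Step 3: choice of coordinates and requirements.** Let $\xi$ be the positive multiple of $\langle\cdot,v^+-v^-\rangle_\gamma$ with $\xi(w\circ(v^+-v^-))=1$. Then $\xi(\mathbf 1)=0$. Choose $i$ preceding $j$ in $d^+$ but not in $d^-$, such that $\zeta(Y)=Y_i-Y_j$ is not proportional to $\xi$. Step 2 makes this possible. By Lemma A.1,
$$d=d^+\Rightarrow\xi(Y),\zeta(Y)\ge0,\qquad d=d^-\Rightarrow\xi(Y),\zeta(Y)\le0.\tag{7}$$

Subtract a multiple of $\xi$ from $\zeta$ to obtain a nonzero form $\lambda$ vanishing on $w\circ(v^+-v^-)$. It also vanishes on $\mathbf 1$. By Step 1, the vectors $w\circ(x-v^+)$, $x\in G$, span a hyperplane. That hyperplane omits $\mathbf 1$, since $\sum_i\gamma_i/w_i>0$. After rescaling $\lambda$, we can therefore fix $z\in G$ with $\lambda(w\circ(z-v^+))=1$. We have
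$$\zeta=c_1\lambda+c_2\xi,\qquad c_1\ne0.$$

Choose possible payoffs $V^\pm$ of $d^\pm$ with $\xi(w\circ(V^+-v^+))\ge0$ and $\xi(w\circ(V^--v^-))\le0$. For $q^0=(1-\delta)v^++\delta v^-$, put
$$a=\xi(w\circ(V^+-q^0))\ge\delta,\qquad b=\xi(w\circ(q^0-V^-))\ge1-\delta.$$
Both $a-\delta$ and $a+b$ are independent of $\delta$. Fix $\delta\in(0,1)$ so that $a/(a+b)$ is irrational.

Let $q^*=(1-\eta)q^0+\eta z$. Then $\lambda(w\circ(q^*-v^\pm))=\eta$. Suppose, for a contradiction, that $q^*$ is sustainable for arbitrarily small $\eta>0$. All constants below are independent of $\eta$.

**Step 4: exceptional periods are rare.** Let $r$ exceed by 2 a uniform bound on $|\lambda(\Delta)|$. Call a period *exceptional* if $d\notin\{d^+,d^-\}$, or if $d$ is $\lambda$-noisy and $|\lambda(Y)|\le r$.

Take an affine function that is nonnegative on $G$ and vanishes there exactly on the chosen edge. Its value at $q^*$ is $O(\eta)$, so (3) gives $\overline{\rm P}(d\notin\{d^+,d^-\})=O(\eta)$. Lemma A.5 then gives, for some constant $c$,
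$$\overline{\rm P}(\text{exceptional})\le c\eta.\tag{8}$$

**Step 5: good starting states are frequent.** The conditional mean of $\xi(\Delta)$ is $-\delta+O(\eta)$ under $d^+$ and $1-\delta+O(\eta)$ under $d^-$. Applying (4) to $\psi_L\circ\xi$ and using (7) yields
$$\overline{\rm P}(|\xi(Y)|>L)=O(1/L+\eta).$$

Next let $\eta\le\theta\le1$, and let $\chi$ clip real numbers to $[-2\theta,2\theta]$. In a non-exceptional period, either $|\lambda(Y)|>r$ or $\lambda(\Delta)=\eta$. In both cases,
$$\chi(\lambda(Y+\Delta))-\chi(\lambda(Y))\ge\eta\,\mathbf 1\{|\lambda(Y)|\le\theta\}.$$
In an exceptional period the left side is at least $-4\theta$. By (4) and (8),
$$\overline{\rm P}(|\lambda(Y)|\le\theta)\le(1+4\theta/\eta)\,c\eta\le5c\theta.$$
We can thus fix $L$ and $\theta$ so that $H=\{|\xi(Y)|\le L,\ |\lambda(Y)|>\theta\}$ has $\overline{\rm P}(H)\ge1/2$ for all small $\eta$.

**Step 6: an exceptional period can be forced.** Fix $0<\epsilon\le\min(a,b)/2$ with $|c_2|\epsilon<|c_1|\theta/2$. Starting from $H$ at time $t$, prescribe $V^\pm$ whenever $d^\pm$ is chosen. Suppose no exceptional period occurs in $t,\dots,t+M$, where $M$ is specified below. Then $\xi_j=\xi(Y(t+j))$ obeys
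$$\xi_{j+1}=\begin{cases}\xi_j-a+\epsilon_j&\text{under }d^+,\text{ where }\xi_j\ge0,\\ \xi_j+b+\epsilon_j&\text{under }d^-,\text{ where }\xi_j\le0,\end{cases}$$
with $\epsilon_j=O(\eta+|e(t+j)|)$.

Assume for now that $\sum_{j<M}|\epsilon_j|\le\epsilon/4$. Within $\lceil2L/\min(a,b)\rceil$ steps the sequence enters $I=[-a-\epsilon/4,\,b+\epsilon/4]$, and it stays there. Modulo $a+b$, it is within $\epsilon/4$ of $\xi_0-ja$.

This rotation is irrational. Hence every sufficiently long run of it comes strictly within $\epsilon/4$ of both $\epsilon/2$ and $-\epsilon/2$, whatever its starting point. The nonzero translates of $(-\epsilon,\epsilon)$ by multiples of $a+b$ miss $I$. So there is $M$, depending only on $L,a,b,\epsilon$, such that $\xi_0,\dots,\xi_M$ visits both $(0,\epsilon)$ and $(-\epsilon,0)$.

With $M$ fixed, take $\eta$ and the error allowance $\kappa$ in (6) small enough that
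$$\sum_{j<M}|\epsilon_j|\le\epsilon/4,\qquad M\eta+\sum_{j<M}|\lambda(e(t+j))|\le\theta/2.$$
Apart from the error $\lambda(e)$, each step either changes $\lambda(Y)$ by $\eta$, or starts beyond $\pm r$ and ends beyond $\pm2$ on the same side. Hence $\lambda(Y)$ keeps its sign and has absolute value at least $\theta/2$ throughout.

At the two visits, $\zeta(Y)$ therefore has the same nonzero sign, while $\xi(Y)$ has opposite signs. One of the visits violates (7).

So an exceptional period must occur. By (6) and (8), $\rho^M/2\le(M+1)c\eta$, which is false for small $\eta$. Some $q^*\in G$ is therefore not sustainable, and $w$-LDF loses capacity. ∎

### A.5 Proof of Theorem 3.4

The support hypothesis implies $q^*\succ0$. The set $R_{\rm IB}$ is closed under decreasing coordinates within $\mathbb R_+^n$. So if $q^*\in{\rm cl}(R_{\rm IB})$, every $q$ with $0\prec q\prec q^*$ lies in ${\rm int}(R_{\rm IB})$, and (K1) applies.

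Conversely, let $q^*\in{\rm cl}(F_{w\text{-LDF}})$ and take $S=N$. By linear programming duality, a Pareto-maximal point of a polytope maximizes a strictly positive functional. Choose $\gamma$ accordingly. Then $q^*\in G$ is sustainable. The support hypothesis makes Lemma A.6 applicable with $D'=D$.

By (3) and Lemma A.4, there are $L$ and an efficient decision $d^0$ such that, with positive frequency, $d=d^0$ and all slack gaps are below $L$. Let $A_0\subset\dots\subset A_k$ be the non-slack prefixes of $d^0$.

Let $d'$ be any decision with these prefixes. Apply Lemma A.6 to a small vector strictly sorted by $d'$. By (5), the prescription forces $d'$ within a fixed number of periods. By (6) and (3), *every such $d'$ is efficient*.

Now take a nonempty $T\subseteq N$ and $d\in D(T)$. Let $l$ index the last block meeting $T$, and put $J=T\setminus A_{l-1}$. Choose $d'$ as above with $J$ immediately after $A_{l-1}$, ordered as in $d$. Each user of $J$ has all its predecessors in $d$ among its predecessors in $d'$. Monotonicity and Lemma A.1 give
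$$p(d)[J]\ge p(d')[J]=h(A_{l-1}\cup J)-h(A_{l-1})\ge q^*[J],$$
where the last step uses $h(A_{l-1})=q^*[A_{l-1}]$.

Fix $s\in(0,1)$. For $B\ge1$, set $\alpha_i=\gamma_iB^m$ when $i$ is in block $m$. Then
$$\sum_{i\in T}\alpha_i\big(p_i(d)-sq_i^*\big)\ge B^l(1-s)\,q^*[J]-B^{l-1}q^*[N].$$
For large $B$ this is nonnegative for all $T$ and $d$. Hence $sq^*\in R_{\rm IB}$. Letting $s\uparrow1$ completes the proof. ∎

### A.6 Proof of Corollary 4.1

Let $\phi_i(z)={\rm E}z^{W_i}$ and $\phi_A=\prod_{j\in A}\phi_j$. Then $\phi_i/(1-\phi_i)=\sum_{k\ge1}u_i(k)z^k$. Let $\Lambda$ sum the coefficients of a power series through degree $\tau$. Identity (1) reads $\Lambda(\phi_AH_{ij})=0$, where
$$\begin{aligned}H_{ij}&=\alpha_i\phi_i(1-\phi_j)-\alpha_j\phi_j(1-\phi_i)\\&=(1-\phi_i)(1-\phi_j)\sum_{k\ge1}\big(\alpha_iu_i(k)-\alpha_ju_j(k)\big)z^k.\end{aligned}$$
If the vectors in the statement are proportional, take $\alpha_i=1/u_i(1)$. Then $H_{ij}$ vanishes through degree $\tau$, all sets are balanced, and (K2) applies.

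Conversely, suppose $w$-LDF is optimal, and take any $S$ with $|S|=\tau+1$. If $p^S(d)$ is a Pareto-maximal point of ${\rm Conv}(P^S)$, it equals $p(d|_S)$. The $\tau$th user of $S$ then has positive mean payoff, so the first $\tau$ positions of $d$ belong to $S$.

For each $k=0,\dots,\tau$, exactly the first $k$ tasks finish with positive probability. A constant linear combination of the entries of $V^S(d)$ must therefore give these $\tau$ users zero coefficients. Only one coefficient remains, so $V^S(d)$ is nondegenerate. By Theorem 3.2, some $\alpha$ balances $S$.

Fix distinct $i,j\in S$. The series $H_{ij}$ has no constant term, and the lowest term of $\phi_A$ has degree $|A|$. Taking $A\subseteq S\setminus\{i,j\}$ of sizes $\tau-1,\tau-2,\dots,0$ shows successively that the coefficients of $H_{ij}$ of degrees $1,2,\dots,\tau$ vanish. Thus $\alpha_iu_i(k)=\alpha_ju_j(k)$ for $k\le\tau$.

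Since $\alpha\ne0$ and every $u_i(1)>0$, all entries of $\alpha$ are positive. Every pair of users belongs to some such $S$, which proves proportionality. ∎

### A.7 Proof of Proposition 4.2

For $i\le3$, we have $f_i(\emptyset)=7$ and $f_i(A)=6$ otherwise. Also $f_4(A)=1$ unless $|A|=3$, when it is 0. So the system is monotone.

Suppose $\alpha$ balances $N$. Moving user 4 from third to last gives $\alpha_4=0$. Moving it from second to first, past user $i$, gives $\alpha_i=0$. Hence $N$ is unbalanced.

Fix $q\in{\rm int}(C)$, and put $s_i=q_i-6$ for $i\le3$. Then $q_4<1$, and $\sum_{i\in A}s_i<1$ for every nonempty $A\subseteq\{1,2,3\}$.

We use the standard fluid criterion, as in [2, 3]. A fluid limit $x(\cdot)$ is a subsequential limit of $X(\lfloor R\,\cdot\rfloor)/R$ as $R=\max_iX_i(0)\to\infty$. If all fluid limits vanish by a common time $T$, bounded increments give ${\rm E}|X(\lfloor RT\rfloor)|/R\to0$. The multi-step Foster criterion then gives positive recurrence.

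Fluid limits are Lipschitz. Consider a time when $x$ and $m=\max_ix_i$ are differentiable and $m>0$. Let $S$ be the set attaining the maximum, so that $\dot x_i=\dot m$ for $i\in S$. Near this time, the users of $S$ come first and are not truncated. The martingale law of large numbers gives $\dot x^S\in q^S-{\rm Conv}(P^S)$. Three cases are immediate.

- If $4\notin S$, then $|S|\dot m=\sum_{i\in S}s_i-1<0$.
- If $4\in S\ne N$, then $\dot m=q_4-1<0$.
- If $S=N$ and some $s_i<0$, then $\dot m\le s_i<0$.

In the remaining case, $S=N$ and all $s_i\in[0,1)$. We examine the unscaled process near this time, where no truncation occurs. Let $i,j,k$ be users $1,2,3$ in priority order. The outcome $(9,0,9)$ leaves $X_j-X_k\ge8$, and the outcome $(3,12,3)$ leaves $X_i-X_j\ge7$. With $\mu=(X_1+X_2+X_3)/3$, it follows that after every period
$$\min_{l\le3}X_l\le\mu-2,\qquad\max_{l\le3}X_l\ge\mu+2.$$

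Put $\epsilon=\min\{(1-s_1-s_2-s_3)/3,\ 1-q_4\}\in(0,1)$. Neither $\mu$ nor $X_4$ rises by more than 1 in a period. The mean $\mu$ falls by at least $\epsilon$ unless user 4 is first, in which case $\mu\le X_4-2$. Likewise, $X_4$ falls by at least $\epsilon$ unless user 4 is last, in which case $X_4\le\mu-2$.

Hence $\max(\mu,X_4)$ falls by at least $\epsilon$ in every period. All four fluid coordinates have the same value and derivative, so $\dot m\le-\epsilon$.

In every case, $\dot m$ is bounded above by a negative constant while $m>0$. All fluid limits therefore vanish by a common time, and LDF fulfills $q$. ∎
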